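# Online Learning with Feedback Graphs: The Price of the Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with a feedback graph, playing an arm reveals the gains of its neighbors. For a given undirected graph on $N$ arms, the published bounds on the minimax regret can differ by a factor $\sqrt{\log N}$, and they do not distinguish between i.i.d., oblivious and adaptive adversaries. We show that these three adversaries lead to different rates. For an explicit graph quantity $H$ and a long horizon $T$, all three regrets are at least of order $\sqrt{HT}$. Our main result is that the regret against an oblivious adversary is $O(\sqrt{HT\log\log\log N})$ on every graph whose independence number exceeds a fixed power of $\log N$. The triple logarithm is necessary. We also prove that the largest ratio between the adaptive and the oblivious minimax regret is of order exactly $\sqrt{\log\log N}$. The main result is therefore out of reach of any analysis that remains valid against adaptive adversaries.

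## 1 Introduction

We consider a game with $N\ge2$ arms and $T$ rounds. In round $t$, every arm $i$ has a gain $g_{t,i}\in[0,1]$, or equivalently a loss $1-g_{t,i}$. The learner plays an arm $i_t$, and its regret is

$$R_T\triangleq\max_{i\in[N]}\mathbb E\sum_{t\in[T]}(g_{t,i}-g_{t,i_t}).$$

The gain vectors may be i.i.d., fixed in advance by an *oblivious* adversary, or chosen by an *adaptive* adversary who sees the past plays. The smallest achievable regret also depends on what the learner observes.

**Full-information feedback.** When all gains are revealed, the minimax rate is $\sqrt{T\log N}$ against all three adversaries (Cesa-Bianchi & Lugosi, 2006).

**Bandit feedback.** When only $g_{t,i_t}$ is revealed, the rate is $\sqrt{NT}$, again against all three (Audibert & Bubeck, 2010). Gravin et al. (2016) noted that it was unknown whether adaptivity gives a bandit adversary any advantage at all.

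**Graph feedback.** Mannor & Shamir (2011) introduced the model studied here. They showed that for large $T$ the rate is $\sqrt{\alpha T}$ up to logarithmic factors, where $\alpha$ is the independence number. Alon et al. (2015) classified general graphs, and Chen et al. (2021) used fractional packings in the weakly observable case. Kocák & Carpentier (2023) found the rate for every graph with self-loops and every horizon, up to a power of $\log N$. For undirected graphs, the sharpest bounds are those of Eldowa et al. (2023) and Chen et al. (2023). They are tight for unions of equal cliques, but can miss the rate of other graphs by almost $\sqrt{\log N}$.

**Partial monitoring.** In this more general setting, minimax regret can be bounded through Bayesian regret (Russo & Van Roy, 2016; Lattimore & Szepesvári, 2019). Liu et al. (2018) and Bubeck & Sellke (2020) give such Bayesian analyses for graphs. The method is closely tied to mirror descent (Zimmert & Lattimore, 2019). Both control a potential one round at a time, so their usual guarantees also hold against adaptive adversaries.

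### 1.1 Contribution

We pursue the question of Kocák & Carpentier (2023), the minimax regret of a *given* graph, below the level of logarithmic factors. We do so for undirected graphs and long horizons, in terms of a quantity $H$ defined in Section 2.3. There are three main results.

1. The oblivious minimax regret is $O\big(\sqrt{T(H\log\log\log N+\log^{16}N)}\big)$ on every graph (Theorem 4.6).
2. There are graphs on which an oblivious adversary forces $\sqrt{\log\log\log N}$ times more regret than i.i.d. gains (Theorem 3.3).
3. There are graphs on which an adaptive adversary forces $\sqrt{\log\log N}$ times more regret than an oblivious one (Theorems 3.5 and 4.6).

Two supporting bounds show that these factors are the right ones: an i.i.d. lower bound of order $\sqrt{HT}$ (Theorem 3.1) and an adaptive upper bound of order $\sqrt{HT\log\log N}$ (Theorem 4.7).

Because of the third result, a proof of the first has to exploit obliviousness. Our learner concentrates a few observations on random neighborhoods that the adversary cannot anticipate. It also validates promising arms on data that played no part in selecting them. The learner is obtained through the minimax theorem, and we make no claim of computational efficiency.

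## 2 Problem Setting

Let $G$ be a known undirected graph on $V=[N]$ with all self-loops. Write $\mathcal N_i\ni i$ for the neighborhood of $i$, and $\mathcal N(I)=\bigcup_{i\in I}\mathcal N_i$. In round $t$ the learner observes $g_{t,i}$ for all $i\in\mathcal N_{i_t}$. The minimax values of $R_T$ against the three adversaries satisfy

$$R_T^{\rm iid}\le R_T^{\rm obl}\le R_T^{\rm ad}.$$

### 2.1 Auxiliary Definitions and Statements

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. We write

$$\ell_1=\log(e+N),\qquad\ell_2=\log(e+\ell_1),\qquad\ell_3=\log(e+\ell_2).$$

For a vector $y$ and a set $X$, let $y(X)=\sum_{i\in X}y_i$. Let $\alpha(X)$ be the independence number of the subgraph induced by $X$, and let $\alpha=\alpha(V)$. We use the convention $0/0=0$.

**Proposition 2.1** (Mannor & Shamir, 2011, Lemma 3). *If $p\ge0$ is supported on $X$, then $\sum_ip_i/p(\mathcal N_i)\le\alpha(X)$.*

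### 2.2 Known Bounds and Motivational Example

**Proposition 2.2.** *The following bounds hold.*

- *(Mannor & Shamir, 2011) If $T\ge374\alpha^3$, then $R_T^{\rm iid}\gtrsim\sqrt{\alpha T}$. For $\alpha=1$ this is the classical two-expert bound.*
- *(Eldowa et al., 2023) $R_T^{\rm obl}\lesssim\sqrt{\alpha T\log(eN/\alpha)}$.*
- *(Chen et al., 2023) If cliques $C_1,C_2,\dots$ cover $V$, then $R_T^{\rm obl}\lesssim\sqrt{T\sum_k\log(e|C_k|)}$. This is tight for disjoint unions of cliques and large $T$.*

For $\sqrt N$ disjoint cliques of equal size, the rate is thus $\sqrt{\alpha T\log N}$ with $\alpha=\sqrt N$. Now take a Ramsey graph on $N-\sqrt N$ vertices, whose cliques and independent sets have size $O(\log N)$, and add $\sqrt N$ isolated vertices. Again $\alpha\asymp\sqrt N$, and neither upper bound improves. Yet Theorem 4.6 gives regret $O(\sqrt{\alpha T\ell_3})$. A finer quantity is needed.

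### 2.3 Problem Complexity

Suppose that each play of a good arm observes total weight at most one. An arm of weight $y_i$ then takes a share $y_i$ of the observations. It can be confused with about $1/y_i$ other arms, so it needs $\log(e/y_i)$ units of evidence.

**Definition 2.3.** For $y\in[0,1]^N$, let $h(y)\triangleq\sum_iy_i\log(e/y_i)$. Call $y$ a *packing* if $y(\mathcal N_j)\le1$ whenever $y_j>0$. The *problem complexities* are

$$H\triangleq\max_{y\text{ packing}}h(y),\qquad H^+\triangleq\sup_{p\ge0}h\Big(\big(p_i/p(\mathcal N_i)\big)_{i\in V}\Big).$$

Both quantities are additive over connected components.

**Lemma 2.4.** $\max\{\alpha,\log(eN)\}\le H\le H^+\le\alpha\log(eN/\alpha)$, *and every packing has $y(V)\le\alpha$.*

*Proof.* Indicators of independent sets are packings, and so is the uniform distribution. A packing satisfies $y_i\le y_i/y(\mathcal N_i)$, and $h$ is increasing. Proposition 2.1 and Jensen's inequality give the rest. ∎

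## 3 Lower Bounds

**Theorem 3.1.** *For every graph and every $T\ge374\alpha^2H$, we have $R_T^{\rm iid}\gtrsim\sqrt{HT}$.*

*Proof idea.* We fix a packing and plant a better arm at $i$ with probability proportional to $y_i\log(e/y_i)$. The packing is first pruned, so that the learner cannot find neighborhoods that are unusually rich in promising arms. See Appendix B.2.

The next graph lets a non-stationary adversary do better.

**Definition 3.2** (Layered graph). Let $m$ be large and $\Lambda=2^{53m}$. For $s\in[m]$, layer $V_s$ consists of $c_s=2^{50m+s}$ disjoint cliques of size $n_s=2^{\Lambda/c_s}$. Arms in layers $s<s'$ are joined independently with probability $1/c_{s'}$. There is one additional isolated arm.

**Theorem 3.3.** *For every large $m$, some realization of the layered graph has $\alpha\ge\ell_1^{16}$ and, for all large $T$,*

$$R_T^{\rm iid}\asymp\sqrt{HT},\qquad R_T^{\rm obl}\gtrsim\sqrt{HT\ell_3}.$$

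*Proof idea.* Exploring one layer also explores all later layers, so an i.i.d. problem costs only as much as one layer. The converse fails, because later layers see little of earlier ones. The adversary retires the layers in order and gives each a gap inversely proportional to its remaining lifetime. This produces a harmonic sum $\log m\asymp\ell_3$. See Appendix B.3.

**Definition 3.4** (Nested graph). Let $m$ be large and $L=2^m$. Let $F_0$ be a clique on $2^L$ arms. A *cell* of $F_r$ is a disjoint union of two copies of $F_{r-1}$. The graph $F_r$ consists of $n_r=2^{2^rL}$ cells, with all edges between different cells. The nested graph is the disjoint union of $2^{40m}$ copies of $F_m$.

**Theorem 3.5.** *For large $m$, the nested graph has $\alpha\ge\ell_1^{16}$ and $H^++\alpha\ell_3\lesssim H$. For all large $T$, it satisfies $R_T^{\rm ad}\gtrsim\sqrt{HT\ell_2}$.*

*Proof idea.* The adversary plays $m\asymp\ell_2$ stages. After each stage it keeps one cell in every surviving copy. In the copies that do not contain the best arm, it keeps a cell that happened to look good to this particular learner. See Appendix B.4.

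## 4 Algorithm

Replacing each gain by a Bernoulli variable with the same mean makes the game finite. By the minimax theorem, there is a prior on binary gain sequences $g$ and comparators $i^*$ under which every policy has expected regret at least $R_T^{\rm obl}\ge0$ against $i^*$. It suffices to construct a good policy for this prior.

For a filtration $\mathcal F$ of observations, define

$$q_{t,i}=\mathbb P(i^*=i\mid\mathcal F_{t-1}),\qquad\bar g_{t,i}=\mathbb E[g_{t,i}\mid\mathcal F_{t-1}],\qquad\Delta_{t,i}=\max_j\bar g_{t,j}-\bar g_{t,i}.$$

The *greedy sequence* of $\mathcal F$ picks an arm with $\Delta_{t,i}=0$ in each round. For a sequence of arms $u$, let $\operatorname{reg}(u)=\mathbb E\sum_t(g_{t,i^*}-g_{t,u_t})$. We fix

$$\bar H=\ell_1^{16}+\min\{H\ell_3,\ H^++\alpha\ell_3\},\qquad R=\sqrt{\bar HT},\qquad\rho=10^{-4},\qquad\varepsilon=10^{-7}.$$

### 4.1 Main Algorithm

The policy is a mixture of *samplers*. A sampler has a fixed rate and proposes an arm in every round. Each round is given independently to one sampler, with probability equal to its rate, and that sampler's proposal is played. The *cost* of a sampler is its rate times the regret of its proposals. The regret of the policy is the sum of the costs.

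**Algorithm 1.** Each sampler uses only the rounds given to itself and to the samplers listed before it.

1. The *baseline samplers* (total rate at most $4\rho$) produce an arm $a_t$. See Definition 4.1 and Lemma 4.2.
2. The *explorer* (rate $2\rho$) proposes each arm $j$ with probability $p_{t,j}/(2\rho)$, and $a_t$ with the remaining probability. Here $p_t(V)\le\rho$. See Definition 4.3.
3. The *validator* (rate $2\rho$) proposes an independent draw from the explorer's distribution. Its observations are used to *promote* arms. See Definition 4.5.
4. The *main sampler* (all remaining rounds) draws an arm from the posterior of $i^*$ given all observations. It proposes this arm if it has been promoted, and $a_t$ otherwise.

### 4.2 Baseline and Exploration Distribution

**The baseline.** We want a sequence $a_t$ that is beaten only by a set of arms with small independence number.

**Definition 4.1.** The baseline samplers are the following.

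- The *minimax sampler* has rate $\rho$. On its own rounds it runs a minimax strategy for the oblivious game of length $\lceil\rho T\rceil$, restarting when needed.
- The *Thompson sampler* has rate $\rho/\ell_1$. It draws from the posterior in the filtration $\mathcal G^0$ generated by these first two samplers.

Let $\Delta^0$ be the gaps of $\mathcal G^0$, and let $U_t=\{i:\sum_{s\le t}\Delta^0_{s,i}\le R\ell_1^3\}$.

Initially every arm carries one *token*. In round $t$, while there is an independent set $I\subseteq U_t$ such that $\mathcal N(I)\cap U_t$ carries fewer than $2N|I|$ tokens, double the number of tokens on each arm of $\mathcal N(I)\cap U_t$. Tokens are numbered in order of creation. Appendix C shows that there are at most $S=N+8dN\alpha$ of them, where $d=\lceil\log_2(4N^2)\rceil$.

- There are $n=\lceil\ell_1^4\rceil$ *pivot samplers*, each of rate $2\kappa$ with $\kappa=\rho/(n\ell_1^3)$. Sampler $r$ draws one uniform index in $[S]$ at the start. Its *pivot* is the arm carrying that token, and is available while the token exists and the arm is in $U_t$. With probability $1/2$ the sampler proposes $a_t^{r-1}$. Otherwise it proposes the pivot, or $a_t^0$ if the pivot is unavailable.

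Here $\mathcal G^r$ is generated by $\mathcal G^{r-1}$ and pivot sampler $r$, and $a^r$ is its greedy sequence.

Let $\mathcal E_r$ be the set of arms $i$ for which there is an interval $J$ with $i\in U_t$ throughout $J$ and $\sum_{t\in J}(g_{t,i}-g_{t,a_t^r})\ge R$.

**Lemma 4.2.** *If $\rho T\ge1$, then $\mathbb P(i^*\notin U_T)\lesssim\ell_1^{-2}$, and some $r<n$ satisfies $\mathbb E\,\alpha(\mathcal E_r)\lesssim\alpha/\ell_1^2$.*

The proof is in Appendix C. We fix such an $r$ and write $a=a^r$ and $\mathcal E=\mathcal E_r$.

**Partitioning by scale.** Let $\mathcal G$ be generated by $\mathcal G^n$ and the explorer. In the rest of this subsection, $q$ and $\Delta$ refer to $\mathcal G$.

Let $\mathcal L=\{1,2,4,\dots,L_{\max}\}$, where $L_{\max}$ is the first power of two that is at least $\ell_1$. The *scale* $L_{t,i}$ is the least $L\in\mathcal L$ with $\max_{s\le t}q_{s,i}\ge e^{-L}/\bar H$, or $L_{\max}$ if there is none. Scales never increase, and $|\mathcal L|\lesssim\ell_2$. The definition and the maximal inequality for the martingales $q_{\cdot,i}$ give

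$$L_{t,i}\ge2\ \Rightarrow\ q_{t,i}\le e^{-L_{t,i}/2}/\bar H,\qquad\mathbb E\,\big|\{i:L_{t,i}=L\text{ for some }t\}\big|\le\bar He^L.\tag{1}$$

For $k\ge0$, set $b_k=2^kBR$ and $\eta_{k,L}=8(k+1)L/b_k$, where $B$ is a large universal constant. Let $A_t^k$ be the set of arms $i$ such that $L_{t,i}\ge2$ and

$$\sum_{s\le t:\,L_{s,i}=L}\Delta_{s,i}\le b_k/\varepsilon\quad\text{for every }L\in\mathcal L.$$

**Definition 4.3.** Write $\eta_i=\eta_{k,L_{t,i}}$. Let $F_t^k(\lambda)$ be the minimum, over $p\ge0$ supported on $A_t^k$, of

$$\sum_j(\lambda+\varepsilon\Delta_{t,j})p_j+4^k\sum_{i\in A_t^k}q_{t,i}\Big(\frac{\eta_i}{\eta_i+p(\mathcal N_i)}-\lambda-\varepsilon\Delta_{t,i}\Big)_+.\tag{2}$$

Put $\rho_k=3^{-k}\rho/2$. Let $\lambda_t^k$ be the least $\lambda\in\{2^rb_k/T:r\ge0\}$ with $F_t^k(\lambda)\le\rho_k\lambda$, and let $p_t^k$ be a corresponding minimizer. Set $p_t=\sum_kp_t^k$.

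Such a $\lambda$ exists because $F_t^k(\lambda)=0$ for $\lambda\ge1$. The first term of (2) gives $p_t^k(V)\le\rho_k$, so $p_t(V)\le\rho$. Like the linear program of Kocák & Carpentier (2023), this program buys observations at the price of the observer's gap. Here the prices change over time.

**Lemma 4.4.** *For every $k$, and on every sample path, $\sum_t\lambda_t^k\le4b_k$.*

The proof is in Appendix D. This is the only place where the triple logarithm is needed.

**Validation.** Let $P_{t,i}$ be the conditional probability that the explorer observes $i$ in round $t$. It is the same for the validator. Note that $P_{t,i}\ge p_t(\mathcal N_i)$ and $P_{t,a_t}\ge\rho$. We use the implicit exploration estimates of Kocák et al. (2014):

$$\hat g_{t,i}^{k,L}=\frac{g_{t,i}\,\mathbb I\{\text{the validator observes }i\text{ in round }t\}}{P_{t,i}+\eta_{k,L}},\qquad W_{t,i}^{k,L}=\sum_{s\le t}\frac{\eta_{k,L}}{P_{s,i}+\eta_{k,L}}.$$

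**Definition 4.5.** At the start of round $t$, an unpromoted arm $i$ of scale $L=L_{t,i}$ is permanently promoted by the first rule that applies, if any:

- to class $0$, if $i\notin U_t$;
- to class $1$, if $L=1$;
- to class $L$, if for some $k$ and some interval $J\subseteq[1,t-1]$,
$$W_{t,i}^{k,L}\le24b_k\quad\text{and}\quad\sum_{s\in J}\big(\hat g_{s,i}^{k,L}-\hat g_{s,a_s}^{k,L}\big)>210b_k.$$

### 4.3 Main Upper Bound Theorem

**Theorem 4.6.** *For every graph and every $T$,*

$$R_T^{\rm obl}\lesssim\sqrt{T\big(\min\{H\ell_3,\ H^++\alpha\ell_3\}+\ell_1^{16}\big)}.$$

*Proof idea.* The best arm is promoted before it gains much over the baseline. Old observations are reused at smaller scales, where less confidence is needed, so the errors of successive scales form a geometric series. Every arm that passes validation is either in $\mathcal E$ or a rare false positive. The promoted arms therefore form an easy problem for Thompson sampling. See Appendix E.

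**Theorem 4.7.** *For every graph and every $T$, we have $R_T^{\rm ad}\lesssim\sqrt{HT\ell_2}$.*

*Proof idea.* Plain Thompson sampling pays once for each scale. See Appendix F.

## 5 Discussion

### 5.1 Comparison of the Three Adversaries

**Corollary 5.1.** *Let $n$ be large. Over undirected graphs with self-loops and at most $n$ arms,*

$$\max_G\ \limsup_{T\to\infty}\frac{R_T^{\rm ad}}{R_T^{\rm obl}}\asymp\sqrt{\log\log n},\qquad\max_{G:\,\alpha\ge\ell_1^{16}}\ \limsup_{T\to\infty}\frac{R_T^{\rm obl}}{R_T^{\rm iid}}\asymp\sqrt{\log\log\log n}.$$

*Proof.* The upper bounds follow from Theorems 3.1, 4.6 and 4.7. For the lower bounds, take the largest nested graph and the largest layered graph with at most $n$ arms. Both have $m\asymp\log\log n$. Apply Theorems 3.5 and 4.6 to the first, and Theorem 3.3 to the second. ∎

**Example 1.** On the layered graph, $R_T^{\rm iid}\asymp\sqrt{HT}$ and $R_T^{\rm obl}\asymp\sqrt{HT\ell_3}$ for large $T$. Lower bounds built from i.i.d. instances therefore cannot be tight for all undirected graphs.

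**Example 2.** On the nested graph, $R_T^{\rm obl}\asymp\sqrt{HT}$ and $R_T^{\rm ad}\asymp\sqrt{HT\ell_2}$ for large $T$. Upper bounds that tolerate adaptivity therefore cannot be tight for all undirected graphs, whatever regularizer they use.

### 5.2 Regimes That Remain Open

When $H<\ell_1^{16}$, the additive term in Theorem 4.6 may dominate, and Theorems 3.1 and 4.7 locate the oblivious regret only within a factor $\sqrt{\ell_2}$. We have not tried to optimize the exponent 16. Our results give the exact worst-case factors, but not a formula that is accurate up to a constant on each individual graph. They also leave open directed graphs and the short horizons studied by Kocák & Carpentier (2023).

## A Auxiliary Lemmas

**Lemma A.1.** *Let $x\ge1$, $L_i\ge0$ and $0\le z_i\le xe^{-L_i/2}$. Then*

$$\sum_iz_iL_i\le2H\log(ex)+\sum_iz_iL_i\,z(\mathcal N_i).$$

*Proof.* The restriction of $z$ to the arms with $z(\mathcal N_i)\le1$ is a packing. On its support, $L_i\le2\log(ex)\log(e/z_i)$. The last sum accounts for the other arms. ∎

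The next lemma adapts the Tsallis-entropy arguments of Lattimore & Szepesvári (2019) and Eldowa et al. (2023) to random sets. Put

$$c_{t,i}=\operatorname{Cov}(\mathbb I\{i^*=i\},g_{t,i}\mid\mathcal F_{t-1}).$$

A draw from $q_t$ has conditional regret $\sum_ic_{t,i}$ in round $t$.

**Lemma A.2.** *Suppose that, given $\mathcal F_{t-1}$, arm $i$ is observed with probability $P_{t,i}$, independently of $(i^*,g_t)$. Let $X_t$ be predictable sets, $X=\bigcup_tX_t$, and $0<s\le1/2$. Then*

$$\mathbb E\sum_t\sum_{i\in X_t}\frac{P_{t,i}c_{t,i}^2}{q_{t,i}^{1+s}}\lesssim\mathcal I\triangleq s^{-1}(\mathbb E|X|)^s\,\mathbb P(i^*\in X)^{1-s}.$$

*If moreover $P_{t,i}\ge\gamma q_t(\mathcal N_i\cap X_t)$ for $i\in X_t$, then*

$$\mathbb E\sum_t\sum_{i\in X_t}c_{t,i}\lesssim\sqrt{T(\mathbb E\,\alpha(X))^{1-s}\,\mathcal I/\gamma}.$$

*Proof.* Write $q=q_{t,i}$ and $c=c_{t,i}$, so that $|c|\le q$. Observing $g_{t,i}$ is at least as informative as observing a bit with mean $(1+g_{t,i})/3$. Such a bit moves $q$ by an amount between $|c|/2$ and $|c|$. By Jensen's inequality and Taylor's formula on $[0,2q]$, the expected one-step decrease of the supermartingale $q_{t,i}^{1-s}$ is $\gtrsim sP_{t,i}c^2/q^{1+s}$.

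Sum these decreases from the first time $\sigma_i$ at which $i\in X_t$. Since $\mathbb E\sum_{i\in X}q_{\sigma_i,i}=\mathbb P(i^*\in X)$, Hölder's inequality gives the first claim.

For the second, let $Q_i=q_t(\mathcal N_i\cap X_t)\ge q_{t,i}$. Hölder's inequality and Proposition 2.1 give

$$\sum_{i\in X_t}q_{t,i}^{1+s}/Q_i\le\sum_{i\in X_t}(q_{t,i}/Q_i)^{1-s}q_{t,i}^s\le\alpha(X)^{1-s}.$$

Conclude by Cauchy–Schwarz and Jensen's inequality. ∎

We also need a two-sided variant of the concentration argument of Neu (2015).

**Lemma A.3.** *Let $O_t\in[0,1]$ be adapted with conditional mean $P_tm_t$, where $P_t\ge0$ and $m_t\in[0,2]$ are predictable. Let $\eta,u>0$ and $\beta_t=\eta/(P_t+\eta)$. With probability at least $1-2e^{-u}$, for all $t$ and all intervals $J\subseteq[1,t]$,*

$$\Big|\sum_{s\in J}\Big(\frac{O_s}{P_s+\eta}-m_s\Big)\Big|\le\frac{2u}\eta+8\sum_{s\le t}\beta_s.$$

*The same holds with all sums restricted to a predictable set of rounds.*

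*Proof.* The variable $Y_t=\beta_tO_t$ lies in $[0,1]$. Its conditional second moment is at most $2\eta\beta_t$, and its conditional mean is within $2\eta\beta_t$ of $\eta m_t$. Since $e^{\pm Y}\le1\pm Y+Y^2$, both processes $\exp\sum_{s\le t}(\pm(Y_s-\eta m_s)-4\eta\beta_s)$ are supermartingales. Apply the maximal inequality and write $J$ as a difference of two prefixes. ∎

Against an oblivious adversary, we can apply this lemma twice to the same estimates: once in $\mathcal F_t$, and once in $\mathcal F_t\vee\sigma(g,i^*)$. Suppose that a predictable arm $j_t$ is observed with probability at least $\gamma$ on a predictable set of rounds. The choice $\eta=\sqrt{u\gamma/T}$ shows that, with probability at least $1-4e^{-u}$,

$$\Big|\sum_{t\in J}(g_{t,j_t}-\bar g_{t,j_t})\Big|\le20\sqrt{uT/\gamma}\quad\text{for all intervals }J\text{ of such rounds.}\tag{3}$$

## B Lower Bound Proofs

### B.1 An Information Lemma

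Let $y\in[0,1]^N$ have nonempty support $I$, and let $L_i=\log(e/y_i)$. Under $\mathbb P_0$, the gains are independent Bernoulli variables with means $\mu_{t,j}\le1/2$. For $i\in I$, the law $\mathbb P_i$ changes the means of arm $i$ to $1/2+e_{t,i}$, where $0\le e_{t,i}\le\lambda\le1/8$ and $\sum_te_{t,i}\ge b$. Each $i\in I$ has a deadline. Up to it, $\mu_{t,i}\ge1/2-e_{t,i}$. After it, $e_{t,i}=0$.

**Lemma B.1.** *Let $\mathcal B$ be a family of subsets of $I$, and let $u>0$. Suppose that every $i\in I$ satisfies*

$$L_i\ge100,\quad\sqrt{y_i}\le u,\quad\lambda T\sqrt{y_i}L_i\le\frac{b\,h(y)}4,\quad\sum_{X\in\mathcal B:\,i\in X}\exp\Big(\frac{-u}{4\max_{j\in X}\sqrt{y_j}}\Big)\le\frac14.$$

*If a learner has regret at most $b/4$ under every $\mathbb P_i$, then there are predictable weights $w_t\ge0$ on $I$ with $w_t(X)\le2y(X)+2u$ for all $X\in\mathcal B$, and*

$$\mathbb E_0\sum_t\sum_{i\in\mathcal N_{i_t}\cap I}w_{t,i}e_{t,i}^2\gtrsim h(y).$$

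*Proof.* **Step 1: Stopping times.** Let $Z_{t,i}$ be the likelihood ratio of the observations under $\mathbb P_i$ and $\mathbb P_0$. Freeze it at the deadline of $i$, or as soon as it reaches $y_i^{-1/2}$. One round multiplies it by at most 2. Let $\tau_i$ be the first round at whose end one of the following holds:

- the deadline of $i$ is reached;
- $i$ is *found*: $Z_{t,i}\ge y_i^{-1/2}$;
- $i$ is *crowded*: $\sum_{j\in X\setminus\{i\}}y_jZ_{t,j}>2y(X)+u$ for some $X\in\mathcal B$ containing $i$.

The weights $w_{t,i}=y_iZ_{t-1,i}\mathbb I\{t\le\tau_i\}$ satisfy the required bound.

**Step 2: Crowding is rare.** Fix $X\ni i$ and let $\theta=1/(2\max_{j\in X}\sqrt{y_j})$. Under $\mathbb P_i$, the product $\prod_{j\in X\setminus\{i\}}(1+\theta y_jZ_{t,j})$ is a martingale, since different arms have independent gains. It starts at most at $e^{\theta y(X)}$. It is at least $\exp(\frac\theta2\sum_{j\in X\setminus\{i\}}y_jZ_{t,j})$, because $\theta y_jZ_{t,j}\le1$. So $X$ causes crowding with probability at most $e^{-\theta u/2}$, and $i$ is crowded with $\mathbb P_i$-probability at most $1/4$.

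**Step 3: The planted arm must be found.** Let $f_i=\mathbb P_i(i\text{ is found at }\tau_i)$. The regret under $\mathbb P_i$ is at least

$$b(3/4-f_i)-\lambda\,\mathbb E_i\big|\{t\le\tau_i:i_t=i\}\big|.$$

Average with weights $\pi_i=y_iL_i/h(y)$. After a change of measure to $\mathbb P_0$, the subtracted term averages to at most $\lambda T\max_i\pi_iy_i^{-1/2}\le b/4$. Hence $\sum_i\pi_if_i\ge1/4$.

**Step 4: Information.** The negative part of $\log Z_{\tau_i,i}$ has $\mathbb P_i$-mean at most 1. Thus $\mathbb E_i\log Z_{\tau_i,i}\ge L_i(f_i/3-1/100)$, and $\sum_iy_i\mathbb E_i\log Z_{\tau_i,i}\gtrsim h(y)$. By the chain rule,

$$\mathbb E_i\log Z_{\tau_i,i}\lesssim\mathbb E_i\sum_{t\le\tau_i}e_{t,i}^2\,\mathbb I\{i\in\mathcal N_{i_t}\}.$$

A change of measure to $\mathbb P_0$ completes the proof. ∎

### B.2 Proof of Theorem 3.1

Take a packing $y$ with $h(y)=H$, and let $L_i=\log(e/y_i)$. Fix a large constant $a_0$, and set $a_{r+1}=e^{a_r/8}$. If the arms with $L_i<a_0$ contribute at least $H/2$, then $H\le2a_0\alpha$ and Proposition 2.2 applies.

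Otherwise, consider the levels $V_r=\{i:a_r\le L_i<a_{r+1}\}$. Keep only the levels in one residue class modulo 4, with total contribution at least $H/8$.

**Step 1: Removing the edges between levels.** An arm of $V_r$ has at most $k_r=e^{a_{r-3}}$ neighbors in lower kept levels, with $k_r=0$ for $r<4$. For large $a_0$ we have $a_r\ge16^{k_r+1}$.

Delete each arm $i$ such that $y(\mathcal N_i\cap V_r)\ge4^{-k_r}$ for some higher kept level $r$. By double counting, level $r$ causes at most $k_r4^{k_r}y(V_r)\le a_ry(V_r)/2$ deletions. Each deleted arm contributes at most 1 to $h$, so at least $H/16$ remains.

Toss a fair coin for each remaining arm. An arm *survives* if its coin shows heads and the coins of all its remaining lower-level neighbors show tails. Survivors in different levels are not adjacent. Set

$$y_j'=y_j\,\mathbb I\{j\text{ survives}\}/\mathbb P(j\text{ survives}).$$

For $j\in V_r$ we have $y_j'\le2^{k_r+1}y_j\le e^{-L_j/2}$.

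Condition on the survival of $j\in V_r$. The other arms of $V_r$ that share no remaining lower neighbor with $j$ are unaffected. Those that share one have total $y$-weight at most $k_r4^{-k_r}$, hence total $y'$-weight at most 1. So $y'(\mathcal N_j)$ has conditional mean at most 3.

Let $y_j''=y_j'\mathbb I\{y'(\mathcal N_j)\le6\}/6$. This is a packing, and $\mathbb E\sum_jy_j''L_j\ge H/192$ by Markov's inequality. Fix a realization with $h(y'')\ge H/384$, and call its support $I$.

**Step 2: The instances.** Let the null means be $1/2$ on $I$ and $0$ elsewhere. Take $e_{t,i}=\lambda=c\sqrt{H/T}$ for a small constant $c$, deadlines $T$, $b=\lambda T$, $u=1$, and

$$\mathcal B=\{I\}\cup\{\mathcal N_j\cap I:j\in I\}.$$

Since $y_j''\ge y_j/3$ on $I$, an arm of $I\cap V_r$ has at most $3e^{a_{r+1}}$ neighbors in $I$. Their neighborhoods in $I$ lie in $V_r$, where $\sqrt{y_j''}\le a_{r+1}^{-2}$. The sum in the last hypothesis of Lemma B.1, applied to $y''$, is therefore at most

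$$3\exp(a_{r+1}-a_{r+1}^2/4)+\exp(-e^{a_0/4}/4).$$

All hypotheses hold when $a_0$ is large. Let $R_0$ be the regret under $\mathbb P_0$, which is half the expected number of plays outside $I$. The lemma shows that either some regret exceeds $\lambda T/4$, or $H\lesssim\lambda^2(T+\alpha R_0)$. For small $c$, the second case gives $R_0\ge T/\alpha\ge\sqrt{HT}$. ∎

### B.3 Proof of Theorem 3.3

For large $m$ we have $\ell_1\asymp8^m$, $\ell_3\asymp\log m$, and $\ell_1^{16}\le c_m\le\alpha\le2c_m$. Let $K=2^{60m}$. With positive probability, both of the following hold.

- (P1) Each arm of $V_s$ has at most $2n_{s'}\min\{1,2^{s'-s}\}$ neighbors in $V_{s'}$.
- (P2) For $s<s'$, any $K$ arms of $V_s$ and any $K$ arms of $V_{s'}$ are joined by at least $K^2/(2c_{s'})$ edges.

Indeed, the degrees in (P1) have means at least $2^{4^m-m}\gg\log N$, so Chernoff's bound and a union bound apply. Property (P2) fails with probability at most $N^{2K}e^{-K^2/(8c_m)}$. Fix such a realization.

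**Step 1: Cheap covers.** We claim that for every $X\subseteq V$ there is $x\ge0$, supported on $X$, with

$$x(V)\lesssim\Lambda,\qquad x(\mathcal N_i)\ge1\text{ for }i\in X,\qquad\sum_{i\in X}e^{-x(\mathcal N_i)}\le1.\tag{4}$$

If there is a layer with $|X\cap V_s|\ge K$, take the first one. Put weight $\Lambda/c_s$ on one arm of $X$ in each clique of $V_s$ that meets $X$. Add weight $2\Lambda/K$ on each of $K$ arms of $X\cap V_s$. By (P2), in each layer $s'\ge s$, all but at most $K$ arms of $X$ now have $x(\mathcal N_i)\ge\Lambda/c_{s'}$. The arms covered in this way contribute at most $\sum_{s'}c_{s'}(2/e)^{\Lambda/c_{s'}}\le1/2$ to the sum in (4).

In all cases, the set $X'$ of remaining arms has size at most $mK+1$. Put weight $\log(e|X'|)$ on each arm of a maximal independent subset of $X'$. This costs $O(\alpha m)\lesssim\Lambda$ and proves (4).

Let $y$ be a packing with support $X$. Apply $v\log(e/v)\le vw+e^{-w}$ with $v=y_i$ and $w=x(\mathcal N_i)$, and sum over $i$. This gives $h(y)\le x(V)+1$. A single layer shows that $H\gtrsim\Lambda$, so $H\asymp\Lambda$.

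**Step 2: I.i.d. gains.** Let $\epsilon_*=\sqrt{\Lambda/T}$. Run one elimination phase for each $\epsilon=1,1/2,1/4,\dots$ with $\epsilon\ge\epsilon_*$, and put $\delta=(\epsilon_*/\epsilon)^2$. In a phase, take the cover (4) of the current set and play each arm $j$ exactly $\lceil x_j\epsilon^{-2}\log(2e/\delta)\rceil$ times. Keep the arms whose empirical mean is within $2\epsilon$ of the best. After the last phase, play any remaining arm.

By Hoeffding's inequality and (4), all estimates in a phase are $\epsilon$-accurate with probability at least $1-\delta$. If the earlier phases were accurate, all current arms have gap at most $8\epsilon$. Summing over phases, the regret is

$$\lesssim\epsilon_*T+\sum_\epsilon\Big(\frac\Lambda\epsilon\log\frac{2e}\delta+N\epsilon+\delta\epsilon T\Big)\lesssim\sqrt{\Lambda T}+N.$$

Together with Theorem 3.1, this proves the first claim.

**Step 3: An oblivious adversary.** By padding with zero gains, assume that $T$ splits into $2m$ equal stages. In stage $r$, layer $s$ has *lifetime* $D=m+s+1-r$. While $D\ge1$, its arms have $\mu_{t,i}=1/2-\lambda/D$ and $e_{t,i}=\lambda/D$. Afterwards, $\mu_{t,i}=e_{t,i}=0$. The isolated arm always has mean $1/2$.

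Apply Lemma B.1 with

$$y_i=1/n_s\text{ on }V_s,\qquad b=\frac{\lambda T\log m}{2m},\qquad u=2^{-m},\qquad\mathcal B=\{\mathcal N_j\cap V_s:j\in V,\ s\in[m]\}.$$

Its hypotheses hold because $y_i\le2^{-4^m}$ and $\log|\mathcal B|\lesssim8^m$. Moreover, $h(y)\asymp m\Lambda$. By (P1), a play of an arm with lifetime $D\ge1$ contributes at most

$$6\lambda^2\sum_{D'\ge1}\frac{\min\{1,2^{D'-D}\}}{D'^2}\lesssim\frac{\lambda^2}D$$

to the sum in the lemma. Its regret under $\mathbb P_0$ is $\lambda/D$. A retired arm contributes $O(\lambda^2)$ and has regret $1/2$. The isolated arm contributes nothing. Therefore

$$R_T^{\rm obl}\gtrsim\min\{\lambda T\log(m)/m,\ m\Lambda/\lambda\}.$$

Choose $\lambda=m\sqrt{\Lambda/(T\log m)}$, which is at most $1/8$ for large $T$. ∎

### B.4 Proof of Theorem 3.5

Here $\alpha=2^{41m}$, $\ell_1\asymp4^m$, and $\log|F_r|\le3\cdot2^rL$. Put $\Lambda=\alpha L$. There are $\alpha$ mutually non-adjacent copies of $F_0$, so $H\gtrsim\Lambda\gtrsim\alpha\ell_3$.

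**Step 1: Bounding $H^+$.** Let $p$ be a probability vector on $F_r$ whose heaviest cell has mass $1-u$. Let $z_i=p_i/p(\mathcal N_i)$.

Outside this cell, $p(\mathcal N_i)\ge1/2$. These arms have total $z$-weight at most $2u$, so they contribute at most $2u\log|F_r|+1$ to $h(z)$.

Inside the cell, $z_i\le(1-u)z_i'$, where $z'$ is computed in the cell alone. Since $\sum_iz_i'\le2^r$, these arms contribute at most $2(1-u)H^+(F_{r-1})+2^ru$. Hence

$$H^+(F_r)\le1+\max\{2H^+(F_{r-1}),\ 7\cdot2^rL\}.$$

By induction, $H^+(F_r)\le8\cdot2^rL-1$. Thus $H^+\le8\Lambda$.

**Step 2: The adversary.** Draw $i^*$ uniformly. Assume that $T=mn$, and play stages $r=m,\dots,1$ of length $n$. In stage $r$, there are $c_r=\alpha2^{-r}$ mutually non-adjacent *live* copies of $F_r$, one of which contains $i^*$. All other arms are *dead* and have gain 0. Set

$$\lambda^2=\frac{m\Lambda}{200T},\qquad\nu_r=\lceil8n/c_r\rceil.$$

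In each round, all arms of a cell of a live copy share one Bernoulli gain, independently across cells. A play reveals either all of these gains for a copy, or none of them. The means are $1/2$, with one exception: the cell of $i^*$ has mean $1/2+\lambda$ until its copy has been observed $\nu_r$ times in the stage.

For each cell, let $Z$ be the likelihood ratio of mean $1/2+\lambda$ against mean $1/2$, computed from its first (at most) $\nu_r$ observations. At the end of the stage, the copy containing $i^*$ keeps the cell of $i^*$. Every other live copy keeps one cell, drawn with probability proportional to $Z$. The two halves of each kept cell become live copies. We announce the kept cells, which can only help the learner.

**Step 3: Indistinguishability.** Let $v$ specify the connected component of $i^*$ and, at each depth, the half of the cell that contains it. Given $v$, the cell indices of $i^*$ are independent and uniform.

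Define a null law in which no cell is biased and every copy draws its kept cell proportionally to $Z$. Under it, the transcript is independent of $v$. Given $v$, the true transcript has density $\prod_r\bar Z_r$ with respect to the null law, where $\bar Z_r$ is the average of $Z$ over the cells of the copy designated by $v$.

Under the null law, the product of the likelihood ratios of two different cells is a martingale. Conditionally on earlier stages, we therefore have

$$\mathbb E_0\bar Z_r^2\le1+(1+4\lambda^2)^{\nu_r}/n_r\le1+n_r^{-1/2}.$$

For large $m$, the two laws are within $1/20$ in total variation.

**Step 4: Regret.** Take $T$ large enough that $\lambda\le2^{-m}$ and $\nu_r\le n/2$. Every round has nonnegative conditional regret. A stage has total conditional regret at least $\lambda n/2$ in each of two cases: it has more than $n2^{-m}$ plays of dead arms, or the copy designated by $v$ is observed fewer than $\nu_r$ times.

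A dead arm observes at most $2^m$ live copies. So outside the first case, there are at most $2n$ observations of copies, and at most $c_r/4$ copies are observed $\nu_r$ times or more. One of the two cases thus has null probability at least $3/4$, and true probability at least $0.7$. It follows that

$$R_T^{\rm ad}\ge0.35\lambda T\asymp\sqrt{m\Lambda T}\asymp\sqrt{HT\ell_2}.\qquad∎$$

## C Proof of Lemma 4.2

Let $K^*=\sup_{T'}R_{T'}^{\rm obl}/\sqrt{T'}$ and $\bar R=\max\{K^*\sqrt T,R\}$. By Proposition 2.2, $K^*$ is finite and $\bar R\lesssim R\sqrt{\ell_1}$.

**Step 1: Costs.** The minimax sampler makes at most two runs in expectation. Given its set of rounds, it faces an oblivious sequence, so each run has regret at most $K^*\sqrt{2\rho T}$. Its cost is thus at most $3\sqrt\rho\,\bar R$, and its proposals have regret at most $300\bar R$. Greedy sequences do at least as well:

$$\operatorname{reg}(a^n)\le\dots\le\operatorname{reg}(a^0)\le300\bar R.\tag{5}$$

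By Lemma A.2 with $X_t=V$ and $s=1/(2\ell_1)$, the Thompson proposals have regret $O(R\ell_1)$, hence cost $O(R)$. By the definition of $U_t$, the proposals of a pivot sampler have regret at most $300\bar R+R\ell_1^3$. In total,

$$\text{the baseline samplers cost at most }0.09\bar R+O(R).\tag{6}$$

Consider the policy that runs these samplers and plays $a^r$ in all other rounds. Its regret is nonnegative by the choice of the prior. Hence $\operatorname{reg}(a^r)\ge-O(\bar R)$ for every $r$.

The quantity $\mathbb E\sum_t\Delta^0_{t,i^*}$ equals the regret of the Thompson proposals minus $\operatorname{reg}(a^0)$. It is therefore $O(R\ell_1)$, and Markov's inequality proves the first claim.

**Step 2: Counting tokens.** The doubling rule is in the style of Clarkson (1995). An arm is doubled only when it has fewer than $2N^2$ tokens, so at most $d$ times.

Let $I_1,I_2,\dots$ be the sets that trigger doublings. Since $U_t$ decreases, an arm of $I_v$ belongs to $\mathcal N(I_u)$ for at most $d$ indices $u<v$. Select each index independently with probability $1/(2d)$. From each selected $I_v$, keep the arms that lie in no $\mathcal N(I_u)$ with $u<v$ selected.

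The kept arms are distinct and independent, and their expected number is at least $\sum_v|I_v|/(4d)$. Thus $\sum_v|I_v|\le4d\alpha$. Doubling $v$ creates fewer than $2N|I_v|$ tokens, so there are at most $S$ in total.

**Step 3: A matching with few changes.** Fix $r\in[n]$, and condition on $g$ and $\mathcal G_T^{r-1}$. The index drawn by pivot sampler $r$ is still uniform, because the adversary is oblivious.

Let $I$ be a maximum independent subset of $\mathcal E_{r-1}$. For each $i\in I$, choose a witnessing interval and create $N$ *clients* that are present during it. In round $t$, a client of $i$ may hold any token on $\mathcal N_i\cap U_t$. By the doubling rule, any $u$ present clients have at least $2u$ admissible tokens.

We keep all present clients matched to distinct tokens using short augmenting paths, as in Gupta et al. (2014). In a breadth-first search from an unmatched client, the number of reached clients doubles until a free token appears. There are at most $N^2$ clients, so an augmentation reassigns at most $d$ of them. An augmentation is needed only when a client arrives or the arm of a held token leaves $U_t$. This happens at most $N\alpha+S\le2S$ times.

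Consequently there are at most $2dS$ holding periods. The periods of one token are disjoint, and those of one client partition its interval. Define the *gain* of a period as the sum over it of $g_{t,i}-g_{t,a_t^{r-1}}$, where $i$ is the arm of the client. The gains of all periods add up to at least $N|I|R$.

**Step 4: The next greedy sequence collects these gains.** Remove the conditioning, and let $\bar g$ refer to $\mathcal G^r$. Sampler $r$ observes $a_t^{r-1}$ with probability at least $\kappa$. The same holds for every neighbor of its pivot while the pivot is available.

Let $\zeta$ be the largest difference between the sums of $g_{t,i}-g_{t,a_t^{r-1}}$ and of $\bar g_{t,i}-\bar g_{t,a_t^{r-1}}$, over such neighbors $i$ and over intervals of availability. By (3),

$$\mathbb P\big(\zeta>40\sqrt{uT/\kappa}\big)\le4(N+1)e^{-u}.$$

Since $\log S\lesssim\ell_1$, there is a number $\zeta_0\lesssim\sqrt{T\ell_1/\kappa}\lesssim R/\ell_1^4$ with $\mathbb E(\zeta-\zeta_0)_+\le\zeta_0/S$. Here we used $\bar H\ge\ell_1^{16}$.

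In every round, $\bar g_{t,a_t^r}-\bar g_{t,a_t^{r-1}}$ is nonnegative and at least $\bar g_{t,i}-\bar g_{t,a_t^{r-1}}$ for all $i$. Summing over the periods of the chosen token and averaging over its index gives

$$\operatorname{reg}(a^{r-1})-\operatorname{reg}(a^r)\ge\frac{NR}S\,\mathbb E\,\alpha(\mathcal E_{r-1})-4d\zeta_0.$$

By Step 1, the left-hand sides sum to $O(R\sqrt{\ell_1})$ over $r\in[n]$. One of them is therefore $O(R/\ell_1^3)$. Since $S\lesssim N\alpha\ell_1$, the second claim follows. ∎

## D Proof of Lemma 4.4

We first bound the value of packings that change over time.

**Lemma D.1.** *Let $A_1\supseteq\dots\supseteq A_T$ and $M\ge\ell_2$. For $j\in A_t$, let $x_{t,j}\ge1$ and $z_{t,j}\ge0$ satisfy*

$$\sum_{i\in\mathcal N_j\cap A_t}x_{t,i}z_{t,i}\le x_{t,j},\qquad\sum_{t:\,j\in A_t}x_{t,j}\le MT.$$

*Then*

$$\frac1T\sum_t\sum_{i\in A_t}z_{t,i}\log\frac{ex_{t,i}}{z_{t,i}}\lesssim\min\{H\log(eM),\ H^++\alpha\log(eM)\}.$$

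*Proof.* Set $z_{t,i}=0$ outside $A_t$, and let $\bar y_i=\frac1T\sum_{t:\,i\in A_t}x_{t,i}z_{t,i}$. The neighbors of $j$ that leave the sets $A_t$ no later than $j$ have total $\bar y$-weight at most $M$. Since the graph is undirected,

$$\sum_jw_j\,w(\mathcal N_j)\le2Mw(V)\quad\text{whenever }0\le w\le\bar y.\tag{7}$$

Cauchy–Schwarz and Proposition 2.1 then give $\bar y(V)\le2M\alpha$.

With $p_i=x_{t,i}z_{t,i}$, we have $z_{t,i}\le p_i/p(\mathcal N_i)$. Hence $z_t(V)\le\alpha$ and $h(z_t)\le H^+$. Using $\log x\le\log M+x/M$, we obtain

$$\frac1T\sum_t\sum_{i\in A_t}z_{t,i}\log x_{t,i}\le\alpha(\log M+2).$$

It remains to show that $\frac1T\sum_th(z_t)\lesssim H\log(eM)$. We split the pairs $(t,i)$ into three kinds.

- *Pairs with $x_{t,i}\le M^2$.* Restricted to $x_{t,i}\in[2^r,2^{r+1})$, the vector $z_t/2$ is a packing. These pairs contribute $O(H\log(eM))$.
- *Pairs with $z_{t,i}\le1/N$.* They contribute at most $\log(eN)\le H$.
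- *The remaining pairs.* Group them by $\log(e/z_{t,i})\in[L,2L)$, with $L$ a power of two. There are $O(\ell_2)=O(M)$ groups. Let $w$ be the part of $\bar y$ that comes from one group, so that $w_i\le Me^{1-L}$. Lemma A.1 applied to $w/(4M)$, together with (7), gives $Lw(V)\le16MH$. The group contributes at most $2Lw(V)/M^2\le32H/M$. ∎

Now fix $k$, and write $b=b_k$ and $F_t=F_t^k$. Let $\lambda_t'=\max\{b/T,\lambda_t^k/2\}$ and $\bar\lambda=\sum_t\lambda_t'/b\ge1$. The minimality of $\lambda_t^k$ implies

$$\rho_kb(\bar\lambda-1)\le\sum_tF_t(\lambda_t').\tag{8}$$

Write $v_i=\lambda_t'+\varepsilon\Delta_{t,i}$. In the convex program (2), replace $p(\mathcal N_i)$ by a variable $P_i$ with $0\le P_i\le p(\mathcal N_i)$. Slater's condition holds because of the self-loops. By duality, there is $y\ge0$ on $A_t^k$ with $y(\mathcal N_j)\le v_j$ for $j\in A_t^k$, and

$$F_t(\lambda_t')=\sum_{i\in A_t^k}\inf_{P\ge0}\Big\{4^kq_{t,i}\Big(\frac{\eta_i}{\eta_i+P}-v_i\Big)_++y_iP\Big\}.$$

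Set $x_{t,i}=Tv_i/b$, $z_{t,i}=y_i/v_i$ and $\theta=16^kB^2$. Try the values $P=\eta_i/v_i$ and $P=\sqrt{4^kq_{t,i}\eta_i/y_i}$, and use (1). Dropping indices, the term of arm $i$ is at most

$$\frac1b\min\Big\{8(k+1)Lz,\ 2\sqrt{8(k+1)L\,\theta xz\,e^{-L/2}}\Big\}.$$

If $L\le4\log(\theta x/z)$, use the first expression. Otherwise $\theta x\le ze^{L/4}$, and the second expression is $O((k+1)z)$. In both cases the term is $\lesssim b^{-1}(k+1)\log(e\theta)\,z\log(ex/z)$.

By the definition of $A_t^k$, Lemma D.1 applies with $M=\bar\lambda+|\mathcal L|+\ell_2$. Its right-hand side is $O(\bar\lambda\bar H)$. Hence (8) yields

$$\bar\lambda-1\lesssim\frac{(k+1)\log(e16^kB^2)}{\rho(4/3)^kB^2}\,\bar\lambda,$$

with a constant that does not depend on $B$. For large $B$, this forces $\bar\lambda\le2$ for every $k$. Thus $\sum_t\lambda_t^k\le2b\bar\lambda\le4b$. ∎

## E Proof of Theorem 4.6

Let $K^*$ and $\bar R$ be as in Appendix C. We prove that

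$$R_T^{\rm obl}\le\bar R/2+O(R)\quad\text{for every }T.\tag{9}$$

Dividing by $\sqrt T$ and taking the supremum over $T$ gives $K^*\lesssim\sqrt{\bar H}$, which is the theorem. Inequality (9) is trivial when $\rho T<1$, so assume $\rho T\ge1$. In Steps 1–3, the quantities $q$, $\bar g$ and $\Delta$ refer to the explorer's filtration $\mathcal G$.

**Step 1: Cost and precision of the exploration.** By (2) and Lemma 4.4,

$$\sum_{t,j}\Delta_{t,j}p_{t,j}\le\sum_k4\rho_kb_k/\varepsilon\lesssim R.$$

By (5), the explorer and the validator each cost at most $600\rho\bar R+O(R)$. Together with (6), all samplers other than the main one cost at most $\bar R/4+O(R)$.

The policy that runs these samplers and is $\mathcal G$-greedy in the other rounds has nonnegative regret. So the greedy sequence of $\mathcal G$ has regret at least $-\bar R/2-O(R)$. By (5),

$$\mathbb E\Gamma\le301\bar R+O(R),\qquad\text{where }\Gamma\triangleq\sum_t\Delta_{t,a_t}.\tag{10}$$

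Let $\psi_{t,i}^k$ be the positive part in (2) at $(\lambda_t^k,p_t^k)$, and let it be zero outside $A_t^k$. Lemma 4.4 gives

$$\mathbb E\sum_t\psi_{t,i^*}^k=\mathbb E\sum_{t,i}q_{t,i}\psi_{t,i}^k\le4^{-k}b_k.\tag{11}$$

For $i\in A_s^k$ with scale $L'=L_{s,i}$,

$$\frac{\eta_{k,L'}}{P_{s,i}+\eta_{k,L'}}\le\lambda_s^k+\psi_{s,i}^k+\varepsilon\Delta_{s,i}.\tag{12}$$

We claim that

$$i\in A_t^k\ \text{ and }\ \sum_s\psi_{s,i}^k\le b_k\quad\Longrightarrow\quad W_{t,i}^{k,L}\le24b_k\ \text{ for }L=L_{t,i}.\tag{13}$$

Consider a round $s\le t$, in which $i$ has scale $L'\ge L$. If the left side of (12) is at most $1/2$, then the $s$-th term of $W_{t,i}^{k,L}$ is at most $2L/L'$ times that left side. Otherwise $\lambda_s^k+\psi_{s,i}^k\ge1/4$. In both cases the term is at most

$$4(\lambda_s^k+\psi_{s,i}^k)+2(L/L')\varepsilon\Delta_{s,i}.$$

The first part sums to at most $20b_k$. The second sums to at most $2b_k\sum_{L'\ge L}L/L'\le4b_k$. This proves (13).

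**Step 2: Validation.** Let $\omega_t$ indicate that round $t$ goes to the validator or the main sampler. Let $o=\mathbb E\omega_t\ge1/2$, and put

$$\xi=\max_{i,J}\Big|\sum_{t\in J}(\omega_t/o-1)(g_{t,i}-g_{t,a_t})\Big|,$$

where $J$ ranges over intervals. The maximal Azuma–Hoeffding inequality gives

$$\mathbb P(\xi>b_k)\le2Ne^{-b_k^2/(8T)}\le4^{-k}/N.$$

Condition on $(g,i^*)$ and on the whole of $\mathcal G_T$. This fixes all scales, all $P_{t,i}$, $a_t$ and $\omega_t$, and the set $\mathcal E$. Neither the oblivious adversary nor the earlier samplers react to the validator. The validator therefore still observes $i$ with probability $\omega_tP_{t,i}/o$, independently across rounds.

Apply Lemma A.3 with $u=8(k+1)L$ and $\eta=\eta_{k,L}$, both to arm $i$ and to the baseline. For the latter, note that $T\eta_{k,L}/\rho\le b_k$ when $B$ is large. For each $(i,k,L)$, with conditional probability at least $1-4e^{-8(k+1)L}$,

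$$\Big|\sum_{s\in J}\big(\hat g_{s,i}^{k,L}-\hat g_{s,a_s}^{k,L}\big)-\sum_{s\in J}(g_{s,i}-g_{s,a_s})\Big|\le204b_k+\xi\tag{14}$$

whenever $J\subseteq[1,t]$ and $W_{t,i}^{k,L}\le24b_k$.

Let $X^L$ be the set of arms ever promoted to class $L$. Suppose that $L\ge2$ and $\xi\le b_0$. An arm outside $\mathcal E$ can then enter $X^L$ only if it reaches scale $L$ and (14) fails for some $k$. By (1), Lemma 4.2 and $L\le2\ell_1$,

$$\mathbb E|X^L|\le\bar He^L,\qquad\mathbb E\,\alpha(X^L)\lesssim\alpha/\ell_1^2+1+\bar He^{-7L}\lesssim\bar H/L^2.\tag{15}$$

For $L=1$, the bounds $\mathbb E\,\alpha(X^1)\le\mathbb E|X^1|\le e\bar H$ follow directly from (1).

**Step 3: The lead of $i^*$ before its promotion.** Let $[1,\sigma]$ be the rounds in which $i^*$ is not yet promoted. Define

$$\Phi=\sum_{t\le\sigma}(g_{t,i^*}-g_{t,a_t}),\qquad\Psi=\max_{\text{intervals }J\subseteq[1,\sigma]}\ \sum_{t\in J}(g_{t,i^*}-g_{t,a_t}),$$

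where the empty interval is allowed. Let $E_k$ be the event on which the following four statements hold.

- (a) $\sum_t\psi_{t,i^*}^k\le b_k$.
- (b) $\xi\le b_k$, and (14) holds for $(i^*,k,L)$ for all $L\ge2$.
- (c) $|\sum_{t\in J}(g_{t,a_t}-\bar g_{t,a_t})|\le b_k$ for all intervals $J$.
- (d) For all $t$ with $L=L_{t,i^*}\ge2$, the interval $J=\{s<t:L_{s,i^*}=L\}$ satisfies
$$\Big|\sum_{s\in J}(g_{s,i^*}-\bar g_{s,i^*})\Big|\le4b_k+16\sum_{s\in J}\frac{\eta_{k,L}}{P_{s,i^*}+\eta_{k,L}}.$$

We show that $\mathbb P(E_k^c)\lesssim4^{-k}$. For (a), (b) and (c), this follows from (11), Step 2 and (3), respectively.

For (d), fix $L$ and compare both sums with the explorer's own estimates, using Lemma A.3 with $u=8(k+1)L$. The comparison with $g$ is made in $\mathcal G_t\vee\sigma(g,i^*)$ and fails with probability at most $2e^{-u}$.

For the comparison with $\bar g$, fix an arm $i$. Let $\tau$ be the first round $t$ with $L_{t,i}=L$ such that the bound of Lemma A.3 fails on the earlier rounds of scale $L$. This time is predictable, and

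$$\mathbb P(\tau<\infty)\le2e^{-u}\,\mathbb P(i\text{ reaches scale }L).$$

Since $q_{\tau,i}\le1/\bar H$, we have $\mathbb P(i^*=i,\tau<\infty)\le\mathbb P(\tau<\infty)/\bar H$. By (1), the sum over $i$ is at most $2e^{L-u}$. Summing over $L$ gives the claimed bound.

Now work on $E_k$, and assume $\sigma\ge1$, since otherwise $\Phi=\Psi=0$. There are two cases.

*Case $i^*\in A_\sigma^k$.* The arm is not promoted at the start of round $\sigma$. By (13) and (14), $\Psi\le415b_k+1\le416b_k$.

*Case $i^*\notin A_\sigma^k$.* Let $t\le\sigma$ be the first round with $i^*\notin A_t^k$. The scale of $i^*$ is still at least 2, so the interval $J$ in (d) has $\sum_{s\in J}\Delta_{s,i^*}\ge b_k/\varepsilon-1$. By (12), the right side of (d) is at most $4b_k+16\cdot6b_k=100b_k$. With (c), we get

$$\sum_{s\in J}(g_{s,i^*}-g_{s,a_s})\le\Gamma-b_k/\varepsilon+102b_k.$$

Suppose that $E_k$ holds and $416b_k<\Psi\le832b_k$. Then we are in the second case. Splitting $[1,\sigma]$ at the ends of $J$ gives

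$$\Phi\le2\Psi+\Gamma-b_k/\varepsilon+102b_k\le\Gamma-b_k/(2\varepsilon).$$

So either $\Phi\le0$, or $b_k\le2\varepsilon\Gamma$ and $\Phi\le\Psi\le1664\varepsilon\Gamma$. Summing over the possible ranges of $\Psi$ and using (10),

$$\mathbb E\Phi\le416b_0+\sum_k832b_k\mathbb P(E_k^c)+1664\varepsilon\,\mathbb E\Gamma\le\bar R/4+O(R).\tag{16}$$

**Step 4: The main sampler.** Let $\mathcal F$ be the filtration of all observations, and let $X_t$ be the set of arms promoted by the start of round $t$. Conditioning on $\mathcal F_{t-1}$ shows that the regret of the main proposals equals

$$\mathbb E\Phi+\mathbb E\sum_t\operatorname{Cov}\big(\mathbb I\{i^*\notin X_t\},g_{t,a_t}\mid\mathcal F_{t-1}\big)+\mathbb E\sum_t\sum_{i\in X_t}c_{t,i}.$$

By Pinsker's inequality, each covariance in the middle term is at most the square root of the conditional mutual information between $i^*$ and $g_{t,a_t}$. The baseline is observed with probability at least $\rho$. The chain rule and Cauchy–Schwarz thus bound the middle term by $\sqrt{T\log(N)/\rho}\lesssim R$.

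For the last term, apply Lemma A.2 with $\gamma=1/2$ to each class.

- For class 0, take $s=1/(2\ell_1)$. By Lemma 4.2, its contribution is $\lesssim\sqrt{T\alpha\ell_1}\,\mathbb P(i^*\notin U_T)^{1/4}\lesssim R$.
- For class 1, take $s=1/2$. Its contribution is $O(R)$.
- For class $L\ge2$, take $s=1/(2L)$. By (15), its contribution is $\lesssim\sqrt{T\bar HL^{1-2(1-s)}}\le RL^{-1/4}$.

These bounds sum to $O(R)$ over the powers of two. By (16), the main sampler costs at most $\bar R/4+O(R)$. Adding the costs from Step 1 proves (9). ∎

## F Proof of Theorem 4.7

By the minimax theorem, we may fix a prior on adaptive adversaries with binary gains and on $i^*$. Play $i_t\sim q_t$. The regret is $\mathbb E\sum_{t,i}c_{t,i}$, and Lemma A.2 applies with $P_{t,i}=q_t(\mathcal N_i)$.

Define scales as in Section 4.2, with $H$ in place of $\bar H$. By (1) and Lemma A.2 with $s=1/2$, scale 1 contributes $O(\sqrt{HT})$.

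For $L\ge2$ and $x\in\{1,2,4,\dots\}$, let $X_t^{L,x}$ consist of the arms of scale $L$ with $q_{t,i}>0$ for which $x$ is the least such value satisfying $P_{t,i}\ge L/(xH)$. Put

$$X^{L,x}=\bigcup_tX_t^{L,x},\qquad m_{L,x}=\mathbb E\sum_tq_t(X_t^{L,x}),\qquad\delta_x=\frac{\log(ex)}x.$$

We claim that

$$\sum_Lm_{L,x}\lesssim T\delta_x,\qquad\mathbb P(i^*\in X^{L,x})\lesssim\delta_x.\tag{17}$$

Both bounds are trivial for $x=1$. For $x\ge2$, we have $P_{t,i}<2L/(xH)$ on $X_t^{L,x}$.

For the first bound, fix $t$. Let $z_i=xHq_{t,i}/(4L_{t,i})$ on $\bigcup_LX_t^{L,x}$, and zero elsewhere. Since the graph is undirected,

$$\sum_jz_jL_{t,j}\,z(\mathcal N_j)\le\sum_iz_i\,\frac{xHP_{t,i}}4\le\frac12\sum_iz_iL_{t,i}.$$

Lemma A.1 gives $\sum_Lq_t(X_t^{L,x})\le16\delta_x$.

For the second bound, fix $L$ and let $\sigma_i$ be the first time at which $i\in X_t^{L,x}$. Let $z_i=xHq_{\sigma_i,i}/(8L)$, or zero if there is no such time. By symmetry and optional stopping,

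$$\mathbb E\sum_iz_iz(\mathcal N_i)\le2\,\mathbb E\sum_iz_i\sum_{j\in\mathcal N_i:\,\sigma_j\ge\sigma_i}z_j\le2\,\mathbb E\sum_iz_i\frac{xHP_{\sigma_i,i}}{8L}\le\frac12\mathbb E\,z(V).$$

Taking expectations in Lemma A.1 gives $\mathbb P(i^*\in X^{L,x})\le32\delta_x$. This proves (17).

Finally, take $s=1/(2L)$. On $X_t^{L,x}$ we have $q_{t,i}^{1+s}/P_{t,i}\le xH^{1-s}q_{t,i}/L$, and $\mathbb E|X^{L,x}|\le He^L$. Cauchy–Schwarz and the first part of Lemma A.2 yield

$$\mathbb E\sum_t\sum_{i\in X_t^{L,x}}c_{t,i}\lesssim\sqrt{xHm_{L,x}}\;\delta_x^{1/4}.$$

Sum over the $O(\ell_2)$ scales by Cauchy–Schwarz, and then over $x$:

$$R_T^{\rm ad}\lesssim\sqrt{HT\ell_2}\sum_{x=1,2,4,\dots}\sqrt{\log(ex)}\;\delta_x^{1/4}\lesssim\sqrt{HT\ell_2}.\qquad∎$$
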